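# TRADING INNER FOR OUTER ROUNDS: LOWER AND UPPER BOUNDS FOR ANARCHIC FEDERATED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In anarchic federated bilevel optimization (AFBO), $m$ clients send lower-level gradients in inner rounds and local hyper-gradients in outer rounds, each at its own pace. A rate of $\mathcal O(1/\sqrt{mT})$ has been claimed for this scheme. We ask what any server can achieve with these messages. If the upper-level objective is private, no server converges on every instance. We therefore let the server know that objective, and we also allow clients to send Hessian samples. Suppose that each client sends an average of $E$ gradient samples every $\rho$ rounds and a Hessian sample every $\tau\ge\rho$ rounds, with variance $\sigma^2$ per sample. For fixed regularity constants, one broadcast per round and upper-level dimension $p\ge C\log(mT)$, we prove that the minimax expected squared hyper-gradient norm is

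$$\Theta\Big(\min\Big\{1,\ \frac{p\rho}{T}+\Big(\frac{p^2\sigma^2\rho}{mET}\Big)^{1/3},\ \frac{\tau}{T}+\Big(\frac{\sigma^2\tau}{mT}\Big)^{1/2}\Big\}\Big).$$

The original messages correspond to $\tau=\infty$. With $1+\lfloor\log_2m\rfloor$ broadcasts per round, we determine the rate for every known profile of client-specific parameters, up to powers of $\log m$.

## 1 INTRODUCTION

Federated learning (FL) trains one model on data held by many clients. Since clients differ in speed and availability, anarchic FL lets each decide when to report and how much to compute (Yang et al., 2022).

Bilevel optimization minimizes an upper-level objective at the solution of a lower-level problem. The gradient of the composite objective, called the hyper-gradient, involves second derivatives of the lower level (Ghadimi & Wang, 2018).

The paper *Anarchic Federated Bilevel Optimization* [AFBO] combines the two. Its clients join inner and outer rounds separately, with separate delay bounds and their own numbers of local samples. Each client builds its outer message from its own Hessian.

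This design raises three questions. How good a rate do the messages permit? Can frequent inner rounds compensate for rare outer rounds? Which average of the clients' speeds determines the error?

**Our contributions.** We answer these questions for arbitrary randomized servers, with the regularity constants held fixed.

- We give a noiseless example on which no server converges from the messages of AFBO. Thus the guarantee in Corollary 1 of [AFBO] cannot hold.
- For a server that knows the upper level, and for $p\ge C\log(mT)$, we prove the rate in the abstract. Without Hessian messages the optimal noise term is of order $(p^2/mT)^{1/3}$. Combining the two kinds of rounds gains only a constant factor over the better of the two rates.
- In the same setting, with logarithmically many broadcasts per round, we treat unequal clients up to powers of $\log m$. When noise dominates and no Hessians are sent, the error is governed by the power mean of exponent $1/4$ of the ratios $\rho_i/E_i$.

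Section 2 discusses earlier work. Section 3 gives the model and an algorithm, Section 4 the results, and Section 5 the remaining questions. Complete proofs are in Appendix A.

## 2 RELATED WORK

Throughout, $\epsilon$ refers to a squared gradient norm.

### 2.1 FEDERATED LEARNING AND SINGLE-LEVEL LOWER BOUNDS

Yang et al. (2022) proved an error floor for anarchic FL without a participation guarantee. They also analyzed a server that stores each client's latest update. Carmon et al. (2020) and Arjevani et al. (2023) proved the $\epsilon^{-1}$ and $\epsilon^{-2}$ lower bounds for exact and stochastic gradients. We borrow the latter paper's rarely informative noise.

Our inner messages behave like function values. Shamir (2013) found the quadratic dimension dependence for noisy values in convex problems. Xia & Yuan (2026) and Peng et al. (2026) gave dimension-dependent nonconvex lower bounds. Hidden descent paths go back to Vavasis (1993) and Bubeck & Mikulincer (2020). Recent low-dimensional bounds appear in arXiv:2612.39689, 2612.42959 and 2612.46252, the last of which nests random paths recursively.

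These single-level bounds do not transfer directly. Our hard function must be the *solution* of a lower-level problem with a Lipschitz Hessian, and it must remain hard when fast clients, slow clients and two message types act together.

### 2.2 BILEVEL OPTIMIZATION

Chen et al. (2026) proved lower bounds in the condition number. Gu et al. (2026), following Kwon et al. (2024), proved an $\epsilon^{-3}$ lower bound for stochastic first-order oracles. Those oracles return $\nabla_xg$, which an inner message does not contain, and the bounds have no factor of $p$.

Gu et al. embed one link of a hidden chain in a two-dimensional lower-level block using a cutoff. The rest of their chain lies in the upper level. We use a similar block and cutoff, but at every scale, because our upper level is public.

### 2.3 FEDERATED BILEVEL OPTIMIZATION

The bias of averaged local hyper-gradients is well known (Tarzanagh et al., 2022). Proposition 1 adds that no other use of these messages can remove it. SimFBO (Yang et al., 2023) avoids the bias through the three-variable iteration of Dagréou et al. (2022), which we also use. Qiu et al. (2023) gave zeroth-order federated methods for hierarchical problems. We know of no earlier lower bound that relates inner and outer participation through the dimension.

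## 3 ANARCHIC FEDERATED BILEVEL OPTIMIZATION WITH AN ARBITRARY SERVER

### 3.1 SYSTEM SETTING AND PROBLEM FORMULATION

There are $m\ge2$ clients. With $f=\frac1m\sum_if_i$ and $g=\frac1m\sum_ig_i$, the problem is

$$\min_{x\in\mathbb R^p}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}g(x,y).$$

We count all exchanges on one clock of $T$ rounds. In each round the server chooses at most $Q\le m$ points $(x,y)$ and assigns one to each client. The broadcast of [AFBO] is the case $Q=1$. At its assigned point, client $i$ may return any of the following.

- An **inner message** is an average of samples of $\nabla_yg_i(x,y)$. As in Appendix A.6 of [AFBO], all samples are taken at the received point.
- A **local hyper-gradient** is $H_i=\nabla_xf_i-\nabla^2_{xy}g_i\,\Psi\,\nabla_yf_i$. Here $\Psi$ is the inverse of $\nabla^2_{yy}g_i$ or a Neumann approximation of any depth. Derivatives may be replaced by samples.
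- A **Hessian message** is one sample of $\nabla^2g_i(x,y)$. This repaired outer message is not part of [AFBO].

Local hyper-gradients are available in every round. Client $i$ sends an inner message with at least $E_i$ samples at least once in any $\rho_i$ consecutive rounds. It sends a Hessian message at least once in any $\tau_i$ consecutive rounds. These parameters are positive integers with $\tau_i\ge\rho_i$, and $\tau_i=\infty$ is allowed. Samples have variance at most $\sigma^2$.

A *server* is any randomized adaptive rule for choosing the points and an output $\hat x$. It knows $T$, $\sigma$, the regularity constants and the profile $(\rho_i,\tau_i,E_i)_i$. Except in Proposition 1, it also knows $f$, as when it holds the validation data.

### 3.2 ALGORITHM DESIGN

For a client in a group that forms a fraction $\phi$ of the federation, define

$$e_i^{\rm in}(\phi)=\phi\frac{p\rho_i}{T}+\phi^{4/3}\Big(\frac{p^2\sigma^2\rho_i}{mE_iT}\Big)^{1/3},\qquad e_i^{\rm out}(\phi)=\phi\frac{\tau_i}{T}+\phi\Big(\frac{\sigma^2\tau_i}{mT}\Big)^{1/2},$$

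with $e_i^{\rm out}=\infty$ if $\tau_i=\infty$. Put

$$e_i(\phi)=\min\{\phi^2,\ e_i^{\rm in}(\phi),\ e_i^{\rm out}(\phi)\}.$$

The three entries correspond to ignoring the client, taking finite differences of its inner messages, and using its Hessians.

The server maintains $w=(x,y,v)$ with $\|v\|\le l_{f,0}/\mu_g$, where the constants are those of Section 4.1. It follows the field

$$V(w)=(V_x,V_y,V_v)=\big(\nabla_xf-\nabla^2_{xy}g\,v,\ \ \nabla_yg,\ \ \nabla^2_{yy}g\,v-\nabla_yf\big).$$

The unknown part of $V$ is the average of $\mathcal G_i(w)=(\nabla^2_{xy}g_i\,v,\ \nabla_yg_i,\ \nabla^2_{yy}g_i\,v)$. As in [AFBO], the server reuses the latest estimate for each client. Smaller groups are refreshed less often and probed at a larger radius.

### 3.3 PROCEDURE

**Algorithm 1 (Server).** The input is a partition $\mathcal S_1,\dots,\mathcal S_Q$ of the clients.

1. Set $\phi_h=|\mathcal S_h|/m$ and $\epsilon=\max_h\max_{i\in\mathcal S_h}e_i(\phi_h)$. If $Q^2\epsilon>1/100$, output $0$.
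2. Discard the groups with $\phi_h^2\le\epsilon$. For each remaining group, run Algorithm 2 repeatedly, with all groups in parallel.
3. Keep $w=0$ for the first $\lfloor T/2\rfloor$ rounds.
4. In each later round, form $\hat V$ from the exact derivatives of $f$ and the mean of the retained clients' latest estimates. Subtract $\eta(\alpha\hat V_x,\hat V_y,\hat V_v)$ from $w$ and project $v$ onto its ball. Here $\eta=\eta_0/(Q\epsilon T)$.
5. Output the $x$ of a uniformly random round of Step 4.

**Algorithm 2 (One block for a group of fraction $\phi$).** Let $B=\epsilon T/\phi$ and $\delta=\sqrt\epsilon/\phi$.

1. Record the current $(x,y,v)$. Draw a uniformly random orthonormal basis $b_1,\dots,b_p$ of $\mathbb R^p$.
2. Send each of $(x,y)$ and $(x,y\pm\delta v)$ for $\lfloor B\rfloor$ rounds. Send each $(x\pm\delta b_k,y)$ for $\lfloor B/p\rfloor$ rounds. Write $\bar G_i$ for the average of client $i$'s inner messages in a slot.
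3. Estimate $\nabla_yg_i$ by $\bar G_i(x,y)$.
4. If $e_i^{\rm out}(\phi)\le\epsilon$, estimate the other two components from the mean Hessian message at $(x,y)$. Otherwise use

$$\sum_{k=1}^p\frac{\langle v,\bar G_i(x+\delta b_k,y)-\bar G_i(x-\delta b_k,y)\rangle}{2\delta}\,b_k,\qquad\frac{\bar G_i(x,y+\delta v)-\bar G_i(x,y-\delta v)}{2\delta}.$$

## 4 COMPLEXITY ANALYSIS

### 4.1 DEFINITIONS AND ASSUMPTIONS

Norms of matrices and tensors are operator norms.

**Assumption 1.** The maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz with constants $l_{f,0},l_{f,1},l_{g,1},l_{g,2}$.

**Assumption 2.** Each $g_i(x,\cdot)$ is $\mu_g$-strongly convex, where $\mu_g<l_{g,1}$.

**Assumption 3.** Gradient and Hessian samples use fresh independent randomness, are unbiased, and have mean squared error at most $\sigma^2$.

**Assumption 4.** For every $i$, $\|\nabla g_i-\nabla g\|\le\sigma_g$ everywhere.

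**Assumption 5.** $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le\Delta$.

**Assumption 6.** The participation schedule is fixed in advance and obeys the bounds of Section 3.1. The server need not know it.

These follow [AFBO], except that we use one noise level, make the initial conditions explicit, and take the dissimilarity bound uniformly over clients. The uniform bound implies the mean-square bound used there.

Fix any positive $l_{f,0},l_{f,1},l_{g,1},l_{g,2},\mu_g,\sigma_g,\Delta$ with $\mu_g<l_{g,1}$. The letters $c,C$ denote positive constants that depend only on these values.

**Definition 1.** The minimax error $\mathcal R_Q$ is the infimum over servers of the supremum of $\mathbb E\|\nabla\Phi(\hat x)\|^2$. The supremum ranges over all $q$ and all objectives, sample laws and schedules satisfying Assumptions 1–6.

### 4.2 MAIN RESULTS

**Proposition 1.** *Suppose the server is not given $f$ and receives only inner messages and local hyper-gradients. Then its worst-case error is at least $c$ for every $T$. This holds for every $p\ge1$, with $q=2$, no noise and full participation.*

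Let $e_{i,Q}$ denote $e_i$ with $p\rho_i/T$ replaced by $p\rho_i/(QT)$.

**Theorem 1 (Lower bound).** *If $p\ge C\log(mT)$, then*

$$\mathcal R_Q\ \ge\ c\max_{\emptyset\ne\mathcal S\subseteq[m]}\ \min_{i\in\mathcal S}\ e_{i,Q}(|\mathcal S|/m).$$

*The hard instances have $q=2$ and a common upper-level objective that is affine in $y$.*

**Theorem 2 (Upper bound).** *Under Assumptions 1–6, for suitable constants $\alpha,\eta_0$ and every $p,q$, Algorithm 1 satisfies*

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le CQ^2\max_h\max_{i\in\mathcal S_h}e_i(\phi_h).$$

**Corollary 1.** *If all clients have parameters $(\rho,\tau,E)$ and $p\ge C\log(mT)$, then*

$$\mathcal R_1=\Theta\Big(\min\Big\{1,\ \frac{p\rho}{T}+\Big(\frac{p^2\sigma^2\rho}{mET}\Big)^{1/3},\ \frac{\tau}{T}+\Big(\frac{\sigma^2\tau}{mT}\Big)^{1/2}\Big\}\Big).$$

**Remark.** Without noise, one round of Hessian messages is worth $\Theta(p)$ rounds of inner messages. When noise dominates both rates, it is worth $\Theta(p^2/(E\epsilon))$ of them at accuracy $\epsilon$. Local hyper-gradients do not affect the minimax rate: Theorem 1 grants them freely and Theorem 2 never uses them. Hessian messages with bounded $\tau$ restore the $1/\sqrt{mT}$ rate claimed in [AFBO].

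**Corollary 2.** *Let $p\ge C\log(mT)$, $Q=1+\lfloor\log_2m\rfloor$ and $\mathcal E=\max_{\mathcal S\ne\emptyset}\min_{i\in\mathcal S}e_i(|\mathcal S|/m)$. For every profile,*

$$c\,\mathcal E/Q\le\mathcal R_Q\le CQ^2\mathcal E.$$

**Corollary 3.** *Let all $\tau_i=\infty$, $\sigma>0$, $p\ge C\log(mT)$ and $Q\ge1+\lfloor\log_2m\rfloor$. Suppose $T\ge m\max_i\rho_i(\sqrt{pE_i}/\sigma+p^2\sigma^2/E_i)$. Then*

$$\frac{c}{\log^{4/3}(2m)}\le\frac{\mathcal R_Q}{\big(p^2\sigma^2M/(mT)\big)^{1/3}}\le C\log^2(2m),\qquad M=\Big(\frac1m\sum_i(\rho_i/E_i)^{1/4}\Big)^4.$$

**Remark.** The bound in [AFBO] uses arithmetic means of delays and of $1/E_i$. The mean $M$ is much less sensitive to stragglers. If the other clients are equally fast, slowing one client by a factor $m^4$ multiplies $M$ by at most $16$.

### 4.3 SKETCH OF PROOF

For Theorem 1 we build a landscape whose near-stationary points all lie at the end of a trench. The trench makes many turns in secret directions. Its depth is stored in nested wells, and a well of radius $r$ has depth $\mathcal O(r^{3/2})$. This exponent exceeds $1$, so the smallest turns take a constant share of the path. It is below $2$, so the third derivatives of the resulting lower-level objective are summable over scales.

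Only clients in $\mathcal S$ hold the smallest turns. Each of their inner messages gives one scalar measurement of the current secret, and the next lemma shows that many are needed.

**Lemma 1.** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge100$. A randomized procedure makes a fixed number of adaptive measurements of one of two kinds:*

*(a) at most $d/256$ exact linear measurements of $u$;*

*(b) measurements $h_l(u)+\mathcal N(0,\nu_l^2)$ with independent noise, smooth $h_l$ and $\sum_l\sup\|\nabla h_l\|^2/\nu_l^2\le d^2/256$.*

*It then lists at most $e^{d/32}$ vectors. The probability that one lies within $1/2$ of $u$ is at most $1/4$.*

Theorem 2 follows by bounding the estimation error in a descent inequality. Put $v^*(x)=([\nabla^2_{yy}g]^{-1}\nabla_yf)(x,y^*(x))$, and let

$$d_y=\|y-y^*(x)\|,\qquad d_v=\|v-v^*(x)\|,\qquad Z=\|\nabla\Phi(x)\|^2+d_y^2+d_v^2.$$

**Lemma 2.** *We have $\|V\|^2\le CZ$. There are constants $A$ and $\alpha\le1$ such that, for $\eta\le c$ and any $\hat V$, one update changes $W=\Phi+Ad_y^2+d_v^2$ by at most $-c\eta Z+C\eta\|\hat V-V\|^2$.*

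## 5 CONCLUSION

For a known upper level and at least logarithmic dimension, we have determined how inner and outer participation trade against each other. The bounds match up to constants for equal clients and one broadcast. They match up to powers of $\log m$ for general profiles and logarithmically many broadcasts. We have not determined the dependence on the condition number, the rate in smaller dimension, or the noiseless rate when $Q$ is large.

## A PROOF OF THEOREMS AND LEMMAS

### A.1 USEFUL LEMMAS FROM PREVIOUS RESULTS

**Lemma 3** (Ghadimi & Wang, 2018). *Under Assumptions 1 and 2, $y^*$ and $\nabla\Phi$ are $C$-Lipschitz, and $\nabla\Phi(x)=V_x(x,y^*(x),v^*(x))$.*

Consequently $v^*$, a product of bounded Lipschitz maps, is $C$-Lipschitz. Also $\|v^*\|\le l_{f,0}/\mu_g$ and $\|\nabla\Phi\|\le C$.

**Lemma 4** (Ball, 1997; Mueller & Weissler, 1982). *For $u$ uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, a unit vector $a$ and smooth $h$,*

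$$\Pr(\langle a,u\rangle\ge\tfrac12)\le e^{-d/8},\qquad\operatorname{Ent}(h^2)\le\frac{2\,\mathbb E\|\nabla h\|^2}{d-1},\qquad\operatorname{Var}h\le\frac{\mathbb E\|\nabla h\|^2}{d-1}.$$

If $\|\hat u-u\|\le1/2$, then $\langle\hat u/\|\hat u\|,u\rangle\ge\sqrt3/2$. Hence a fixed vector lies within $1/2$ of $u$ with probability at most $e^{-d/8}$.

### A.2 A TEMPLATE AND THE PROOF OF PROPOSITION 1

Let $\Gamma(s)=\big(1+e^{1/s-1/(1-s)}\big)^{-1}$ on $(0,1)$, extended by $0$ to the left and $1$ to the right. It is smooth, and $\Gamma'\ge\Gamma(1-\Gamma)$. Put $\chi(s)=1-\Gamma(s-1)$ and $\omega(s)=s\chi(|s|)$. Then $|\chi'|\ge\chi(1-\chi)$, and $\omega$ is compactly supported with $\omega(s)=s$ on $[-1,1]$.

Take a set $\mathcal M_1$ of $\lfloor m/2\rfloor$ clients. Let $\beta=1-|\mathcal M_1|/m\in[\frac12,\frac23]$ and $\mu=(\mu_g+l_{g,1})/2$. For $y\in\mathbb R^2$ define

$$f_i=\theta\,(f_0(x)\pm y_2),\qquad g_i=\frac\mu2\|y\|^2-\theta\begin{cases}R_i(x,y_1),&i\in\mathcal M_1,\\ \omega(y_1)\omega(y_2),&i\notin\mathcal M_1.\end{cases}\tag{1}$$

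Suppose the derivatives of $R_i$ of orders 1–3, and those of $f_0$ of orders 1–2, are bounded by absolute constants. Then Assumptions 1, 2 and 4 hold for a small constant $\theta$. The template has two further properties.

*Local hyper-gradients equal $\theta\nabla f_0$.* Outside $\mathcal M_1$ the mixed Hessian vanishes. Inside $\mathcal M_1$ the matrix $\nabla^2_{yy}g_i$ is diagonal. So $\Psi\nabla_yf_i$ is a multiple of $(0,1)$, which $\nabla^2_{xy}g_i$ annihilates. This remains true when the $(x,y_1)$ Hessian block of a client in $\mathcal M_1$ is sampled.

*The lower-level solution is explicit.* Let

$$\bar R=\frac1m\sum_{i\in\mathcal M_1}R_i,\qquad\kappa_1=\frac{\theta\mu}{\mu^2-\theta^2\beta^2},\qquad\kappa_2=\frac{\theta\beta\kappa_1}{\mu}.$$

If a function $U$ is bounded by an absolute constant, then for small $\theta$,

$$\partial_{y_1}\bar R(x,\kappa_1U(x))=U(x)\quad\Longrightarrow\quad y^*(x)=(\kappa_1,\kappa_2)\,U(x).\tag{2}$$

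Indeed, this point lies in $[-1,1]^2$ and solves the optimality conditions $\mu y_1=\theta U+\theta\beta y_2$ and $\mu y_2=\theta\beta y_1$.

*Proof of Proposition 1.* Take $R_i=(m/|\mathcal M_1|)\,\omega(y_1)\sin x_1$ and $f_0=\kappa_2\cos x_1$. By (2), $\Phi^\pm=\theta\kappa_2(\cos x_1\pm\sin x_1)$, and Assumption 5 holds for small $\theta$. Both signs give the same messages, while $\|\nabla\Phi^+\|^2+\|\nabla\Phi^-\|^2=2\theta^2\kappa_2^2$ everywhere. ∎

### A.3 THE LANDSCAPE

Constants in A.3 and A.4 are absolute. Points of $\mathbb R^p$ are written $(t,z)$ with $z\in\mathbb R^d$ and $d=p-1$. Fix $K\ge1$ and unit vectors $u_1,u_2,\dots\in\mathbb R^d$. Let $r_k=256^k$ and $b=4096$, so that $b^k=r_k^{3/2}$.

A *well* has a depth $D$, a center $\gamma$ and a radius $r$. Its *core* is $\{\|z-\gamma\|<r\}$ and its *support* is $\{\|z-\gamma\|\le2r\}$. At each $t$ there is one *active* well and a list of *frozen* wells. The active depth is always a prescribed total $\bar D(t)$ minus the frozen depths.

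A *phase of level $k$* occupies an interval $[t',t'+r_k)$. Each quantity that it changes equals $(1-s)\cdot\text{old}+s\cdot\text{new}$, where $s=\Gamma((t-t')/r_k)$.

Visit(0) does nothing. For $k\ge1$, Visit($k$) starts with active radius $r_k$ and some active center $a$. It runs as follows, and its own phases all have level $k$.

1. **Split** (instantaneous). Replace the active well by two wells with the same center and radius. The active one has depth $r_k$ and the frozen one has the remaining depth.
2. **Shrink.** Take the active radius to $r_{k-1}$.
3. Repeat $b$ times: run Visit($k-1$), then **Move**. The $j$-th Move overall takes the active radius to $\bar r_j:=r_{k-1}$ and the active center to $\gamma_j:=a_j+64\bar r_ju_j$, where $a_j:=a$.
4. **Absorb.** Take the depth of the well frozen in Step 1 to zero, then delete that well.

The duration of Visit($k$) satisfies $t_0=0$ and $t_k=(b+2)r_k+bt_{k-1}$. Hence $b^k\le t_k\le Cb^k$ for $k\ge1$.

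For $t<0$ the only well has center $\gamma_0=0$ and radius $r_K$. On $[0,t_K)$ we run Visit($K$). Afterwards the remaining well keeps its center and radius. Set $\bar D=r_K$ for $t\le-r_K$, and

$$\bar D'(t)=2\,\Gamma(1+t/r_K)\,\big(1-\Gamma((t-t_K)/r_K)\big).$$

Thus $\bar D'=2$ on $[0,t_K]$. There are $N=b^K$ Moves of level 1 and $J\le2N$ Moves in all.

The frozen well of Visit($k$) has level $k$. The active well has the level of the current phase, or level $K$ outside $[0,t_K)$. A well of level $k$ has radius in $[r_{k-2},r_k]$.

**Lemma 5.**

*(a) During Visit($k$), the active center stays within $128r_{k-1}$ of $a$. After its Shrink, the supports of the active well and of all wells of level below $k$ lie in the core of its frozen well.*

*(b) Depths are nonnegative, and the wells of level at most $k$ have total depth at most $Cr_k^{3/2}$.*

*(c) On $[0,t_K)$ the active well satisfies $2\le D'\le CD/r$.*

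*Proof.* (a) Each sub-visit starts within $64r_{k-1}$ of $a$. By induction, the center stays within $64r_{k-1}+128r_{k-2}\le128r_{k-1}$ of $a$ during that sub-visit. Moves take convex combinations and so preserve the bound. After the Shrink the active radius is at most $r_{k-1}$, so the active support lies within $130r_{k-1}<r_k$ of $a$. Wells frozen later inherit such a support.

(b) In Steps 2 and 3, outside sub-visits, the active depth is $r_k$ plus twice the time since the Split. So for $k<K$, Visit($k$) is entered with depth in $[r_k,\,r_{k+1}+2t_{k+1}]$. For $k=K$ the entry depth is in $[r_K,3r_K]$. During Visit($k$), the total in question is the entry depth plus twice the elapsed time. Outside $[0,t_K)$, use $\bar D\le Cb^K$.

(c) Outside Absorb, $D'=2$ and $D\ge r_k\ge r$. In Absorb, $2\le D'\le2+Cr_k^{1/2}$ by (b), and $D\ge2(t_k-r_k)\ge r_k^{3/2}$. ∎

Define

$$P(t,z)=\sum_{\text{wells}}D\,\chi\Big(\frac{\|z-\gamma\|}{r}\Big),\qquad F=F_0-P,$$

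$$F_0(t,z)=\int_0^t\big(2\Gamma(1+s/r_K)-1\big)\,ds+\int_0^{\|z\|}\big(1-\chi(s/r_K)\big)\,ds.$$

The function $P$ is smooth across phase boundaries. At a boundary, all one-sided derivatives of the parameters vanish, except that the active depth has first derivative $2$. The active center and radius agree on both sides. Since each summand is linear in $D$, a Split or a deletion does not change the sum.

The function $F_0$ does not depend on the $u_j$ and has bounded first and second derivatives. Moreover $0\le P\le CN$ and $F(0)-\inf F\le CN$.

A point $(t,z)$ makes up to two *guesses* for $u_j$:

$$\frac{z-a_j}{64\bar r_j},\qquad\text{and, if }t\text{ lies in Move }j\text{ with }s>0,\qquad\frac{z-(1-s)\gamma_{j-1}-sa_j}{64s\bar r_j}.$$

They depend only on the point and on $u_1,\dots,u_{j-1}$. The point *finds* $u_j$ if one of them lies within $1/2$ of $u_j$. Call a well *resting* unless it is the active well of a Move.

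**Lemma 6.** *Suppose $(t,z)$ finds none of $u_j,\dots,u_J$. Then every well at time $t$ whose support contains $z$ is either resting at some $\gamma_i$ with $i<j$, or is the active well of a Move $i\le j$.*

*Proof.* Only Moves change the center or increase the radius. So a resting well has some center $\gamma_i$, and its radius is at most $\bar r_i$ if $i\ge1$. Every point of its support then finds $u_i$.

Now let $z$ lie in the support of the active well of Move $i\ge2$, of current radius $r$. If $64s\bar r_i\ge4r$, the second guess finds $u_i$. Otherwise $r\le\bar r_{i-1}+s\bar r_i\le\bar r_{i-1}+r/16$, so $r\le2\bar r_{i-1}$. Lemma 5(a) gives $\|\gamma_i-\gamma_{i-1}\|\le192\bar r_i$. Therefore

$$\|z-\gamma_{i-1}\|\le2r+192s\bar r_i\le14r\le28\bar r_{i-1},$$

and the point finds $u_{i-1}$. ∎

**Lemma 7.** *If $(t,z)$ does not find $u_J$, then $\|\nabla F(t,z)\|\ge c$.*

*Proof.* Write $\chi$ for $\chi(\|z-\gamma\|/r)$ of the active well.

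For $t<0$, we have $\partial_tF=-1+\bar D'(1-\chi)$ and $\|\nabla_zF\|\ge1-\chi$. Since $\bar D'\le2$, this gives $\|\nabla F\|\ge1/3$.

For $t\ge0$ and $\chi=0$, frozen depths do not increase, so $\partial_tF\ge1$. This covers $t\ge t_K$, because the last well rests at $\gamma_J$.

It remains to treat $0\le t<t_K$ with $\chi>0$. By Lemma 5(a), $z$ lies in the core of every frozen well, except possibly the newest one during a Shrink. That well has constant depth and is concentric with the active well. Likewise, $\nabla_zF_0$ vanishes except during the first Shrink, when $\gamma=0$. So all contributions to $\nabla_zF$ are nonnegative multiples of $z-\gamma$, and

$$\|\nabla_zF\|\ge G:=D|\chi'|/r,\qquad\partial_tF=-1+D'(1-\chi)-D\,\partial_t\chi.$$

Since $\|\gamma'\|+|r'|\le C$, we have $|D\,\partial_t\chi|\le CG$. If $\|\nabla F\|$ is below a small absolute constant, it follows that $\frac12\le D'(1-\chi)\le\frac32$. As $D'\ge2$, this forces $\chi\ge1/4$. Then Lemma 5(c) gives

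$$G\ge\frac{D\chi(1-\chi)}{r}\ge\frac{D}{8rD'}\ge c.\qquad∎$$

### A.4 LEMMA 8 AND ITS PROOF

We now realize $P$ as a lower-level solution. For $\lambda\in[0,1]$ and a scalar $\zeta$, put

$$\Lambda(t,z,\zeta)=\sum_{\text{wells}}D\,r\,\omega\Big(\frac{\zeta-\lambda\bar D(t)}{r}\Big)\,\chi\Big(\frac{\|z-\gamma\|}{r}\Big).$$

Let $\Lambda_1$ be the active summand times a weight. The weight is $s$ in a level-1 Shrink, $1$ in a level-1 Move, $1-s$ in a level-1 Absorb, and $0$ elsewhere.

**Lemma 8.** *Both functions are smooth. For $j=1,2,3$,*

$$\|\nabla^j\Lambda_1\|\le C,\qquad\|\nabla^j\Lambda\|\le C\max\{1,r_K^{5/2-j}\}.$$

*If $\lambda r_K^{1/2}\le c$, then $\partial_\zeta\Lambda(t,z,\lambda P(t,z))=P(t,z)$.*

*Proof.* Smoothness follows as for $P$. The weight in $\Lambda_1$ is smooth and vanishes to all orders at every Split.

Consider a well of level $k$, and measure $t,z,\zeta$ in units of $r_k$. The quantities $D/r_k^{3/2}$, $r/r_k$ and $r_k/r$ are bounded, together with their first three derivatives. The first three derivatives of $\gamma/r_k$ and $\lambda\bar D/r_k$ are also bounded. The functions $\omega$ and $\chi(\|\cdot\|)$ are supported in balls of radius 2, with derivative bounds independent of $d$. By the chain rule, the $j$-th derivative of the summand, in the original units, is at most $Cr_k^{5/2-j}$. At most two wells have any given level, so geometric summation proves the bounds.

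If $z$ lies in the support of a level-$k$ well, it lies in the cores of all wells of higher level. Lemma 5(b) then gives $0\le\bar D-P\le Cr_k^{3/2}$. At $\zeta=\lambda P$, the argument of $\omega$ for this well is at most $C\lambda r_k^{1/2}\le1$ in absolute value. So $\omega'=1$ for every contributing well. ∎

### A.5 PROOF OF LEMMA 1

Condition on the internal randomness of the procedure.

(a) By Gram–Schmidt we may take the measured directions to be orthonormal. Given the first $l$ answers, the unmeasured component of $u$ is uniform on a sphere of radius at most 1 in a space of dimension $d-l$. Each answer thus has second moment at most $2/d$. The measured component $u_\parallel$ satisfies $\mathbb E\|u_\parallel\|^2\le1/128$, so $\Pr(\|u_\parallel\|>1/4)\le1/8$.

When $\|u_\parallel\|\le1/4$, a successful guess with direction $a$ requires $\langle a,u-u_\parallel\rangle\ge\sqrt3/2-1/4>1/2$. By Lemma 4 in dimension at least $d/2$, each guess does this with conditional probability at most $e^{-d/16}$. The total probability is at most $1/8+e^{-d/32}\le1/4$.

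(b) We bound mutual information by Fisher information, as in Aras et al. (2019). Let $L(Y\mid u)$ be the density of the answers. The score is

$$\nabla_u\log L=\sum_l(Y_l-h_l(u))\nabla h_l(u)/\nu_l^2.$$

Its terms are martingale differences, so its second moment is at most $d^2/256$. Apply the entropy inequality of Lemma 4 to $\sqrt{L(Y\mid\cdot)}$ and integrate over $Y$. This gives

$$I(u;Y)\le\frac{d^2/256}{2(d-1)}\le\frac d{256}.$$

If $u$ and $Y$ were independent, success would have probability at most $e^{d/32-d/8}\le e^{-d/16}$. Fano's inequality therefore bounds the actual probability by $(d/256+\log2)/(d/16)\le1/4$. ∎

### A.6 PROOF OF THEOREM 1

**Parameters.** Fix $\mathcal S$, and put

$$\phi=|\mathcal S|/m,\qquad c_0=2^{-25},\qquad\epsilon=c_0\min_{i\in\mathcal S}e_{i,Q}(\phi),\qquad\ell=\sqrt\epsilon/\phi.$$

Then $\ell^2\le c_0$. So there is $K\ge1$ for which $N=b^K$ satisfies $N\le\phi/\epsilon<bN$. In particular,

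$$\phi\ell^2r_K^{3/2}\le1,\qquad\phi\ell r_K^{1/2}\le1.\tag{3}$$

Every $i\in\mathcal S$ satisfies at least one of

$$\text{(I)}\quad\epsilon\le\frac{2c_0\phi p\rho_i}{QT},\qquad\qquad\text{(II)}\quad\epsilon^3\le\frac{8c_0^3\phi^4p^2\sigma^2\rho_i}{mE_iT}.$$

One condition holds for at least half of $\mathcal S$. Since $\lfloor m/2\rfloor\ge m/3$, we can choose $\mathcal M_1$ and $\mathcal S'\subseteq\mathcal S\cap\mathcal M_1$ with $|\mathcal S'|\ge|\mathcal S|/3$ so that this condition holds throughout $\mathcal S'$.

**Objectives.** Use (1) with the minus sign, $f_0=\kappa_2\phi\ell^2F_0(x/\ell)$ and $\lambda=\kappa_1\phi\ell$. For $i\in\mathcal M_1$ let

$$R_i=\ell^3\Big[\frac{\phi m}{|\mathcal M_1|}(\Lambda-\Lambda_1)+\mathbf 1_{i\in\mathcal S'}\frac{|\mathcal S|}{|\mathcal S'|}\Lambda_1\Big]\Big(\frac x\ell,\frac{y_1}\ell\Big).$$

The two coefficients are at most $3\phi$ and $3$. By Lemma 8 and (3), the derivatives of $R_i$ of orders 1–3 are bounded by absolute constants. Also $\bar R=\phi\ell^3\Lambda(x/\ell,y_1/\ell)$.

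For small $\theta$, Lemma 8 verifies the hypothesis of (2) with $U=\phi\ell^2P(x/\ell)$, which is bounded by (3). Hence

$$\Phi(x)=\theta\kappa_2\phi\ell^2F(x/\ell).$$

Assumption 5 holds for small $\theta$, and $f$ does not depend on the $u_j$. Say that $x$ finds $u_j$ when $x/\ell$ does. By Lemma 7,

$$\|\nabla\Phi(x)\|^2\ge c\epsilon\quad\text{unless }x\text{ finds }u_J.\tag{4}$$

**Samples.** Call the contribution to $g_i$ of the second summand of $R_i$ the *fine part*. For small $\theta$, its Hessian has norm at most $\ell$. During a level-1 Move $j$, its $y_1$-derivative is a smooth $\ell^2$-Lipschitz function of $u_j$.

Gradient samples add $\mathcal N(0,\sigma^2)$ noise to the $y_1$ coordinate. Hessian samples are exact, except that the fine part is multiplied by $\xi/\pi$. Here $\xi\sim\mathrm{Bernoulli}(\pi)$ and $\pi=\min\{1,\ell^2/\sigma^2\}$. Their mean squared error is at most $\ell^2(1-\pi)/\pi\le\sigma^2$, so Assumption 3 holds. By A.2, local hyper-gradients carry no information.

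**Schedule.** Client $i$ sends inner messages with $E_i$ samples at multiples of $\rho_i$, and Hessians at multiples of $\tau_i$. There are two exceptions, both consistent with Assumption 6.

- In case (I), all of $\mathcal S'$ send inner messages at multiples of $\rho_*=\min_{i\in\mathcal S'}\rho_i$.
- The clients of $\mathcal S'$ with $\tau_i<\infty$ and $\epsilon\le2c_0\phi\tau_i/T$ send Hessians at multiples of their smallest $\tau_i$.

Call a round *revealing* if some client in $\mathcal S'$ sends a Hessian with $\xi=1$. The synchronized Hessians occupy at most $2c_0\phi/\epsilon$ rounds. Every other $i\in\mathcal S'$ with finite $\tau_i$ satisfies $T/\tau_i\le4c_0^2\phi^2\sigma^2/(m\epsilon^2)$. Since $\pi\sigma^2\le\ell^2$,

$$\mathbb E[\#\text{revealing rounds}]\le\frac{2c_0\phi}\epsilon+\phi m\cdot\frac{4c_0^2\phi^2\ell^2}{m\epsilon^2}\le\frac{4c_0\phi}\epsilon.\tag{5}$$

We also assign a *cost* to the inner messages of $\mathcal S'$. In case (I), each round in which they are sent costs $Q/d$. In case (II), each message of client $i$ costs $E_i\ell^4/(\sigma^2d^2)$. Using $p\le2d$, the totals are at most $4c_0\phi/\epsilon$ and $32c_0^3\phi/\epsilon$ respectively. In both cases,

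$$\text{total cost}\le4c_0\phi/\epsilon.\tag{6}$$

**A modified game.** Draw $u_1,\dots,u_J$ independently and uniformly from the sphere. Treat the output as an unanswered point of round $T+1$. Keep a pointer $j$, initially 1 and capped at $J+1$. Each round proceeds as follows.

1. If one of its points finds $u_j$, increase $j$ by one.
2. Answer using only the wells resting at $\gamma_i$ with $i<j$ and the active wells of Moves $i\le j$.
3. If the round is revealing, increase $j$ by one.

A *skip* occurs if a point finds some $u_i$ whose index exceeds the pointer at the start of its round. If no skip occurs, then after Step 1 no point finds an index at or above the pointer. By Lemma 6, the modified game then coincides with the real one.

While the pointer is below $i$, the game has not used $u_i$. So each guess for $u_i$ in a round that starts with pointer below $i$ succeeds with probability at most $e^{-d/8}$. Thus

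$$\Pr(\text{skip})\le2Q(T+1)Je^{-d/8}.$$

Since $\epsilon\ge c_0\min\{\phi^2,\phi/(QT)\}$, we have $J\le2mT/c_0$. The hypothesis $p\ge C\log(mT)$ therefore ensures $\Pr(\text{skip})\le1/4$, $d\ge100$ and $2Q(T+1)\le e^{d/32}$.

**One turn.** Fix a level-1 Move $j$. Call it *cheap* if the pointer leaves $j$ in Step 1, and the rounds answered with pointer $j$ cost at most $1/256$ in total. We claim that this has probability at most $1/4$.

Consider an auxiliary run that follows the modified game until the pointer reaches $j$. From then on it keeps the pointer at $j$ and sets every $\xi$ to zero. It stops just before answering a round that would bring the cost at pointer $j$ above $1/256$, or at the end of the game. It then lists all guesses for $u_j$ made by its points. If $j$ is cheap, this list contains a successful guess.

The auxiliary run depends on $u_j$ only through the fine part in the inner messages of $\mathcal S'$. This is because $\Lambda-\Lambda_1$ contains no active summand during a level-1 Move.

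- In case (I), the messages at a point $x=\ell(t,z)$ depend on $u_j$ only through $\|z-\gamma\|^2$. As $\|u_j\|=1$, this is determined by one linear measurement of $u_j$. Each reporting round needs at most $Q$ such measurements, so Lemma 1(a) applies.
- In case (II), each message is an $\ell^2$-Lipschitz function of $u_j$ plus $\mathcal N(0,\sigma^2/E_i)$ noise, so Lemma 1(b) applies.

This proves the claim.

**Counting.** A level-1 index that the pointer passes is cheap, or has cost above $1/256$, or is left through a revealing round. By (5) and (6), the expected number passed is at most

$$\frac N4+(256\cdot4+4)\frac{c_0\phi}{\epsilon}\le\frac N4+1028\,c_0bN\le\frac N2.$$

So all $N$ are passed with probability at most $1/2$. If there is no skip and the output finds $u_J$, then all are passed. Hence, with probability at least $1/4$, the real output does not find $u_J$.

By (4), the error averaged over the $u_j$ is at least $c\epsilon$. Some fixed choice of the $u_j$ attains at least this average. ∎

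### A.7 PROOF OF LEMMA 2

Write $G=\|\nabla\Phi(x)\|$ and $e=\|\hat V-V\|$. Assumptions 1 and 2 and Lemma 3 give

$$\|V_x-\nabla\Phi\|+\|V_y\|+\|V_v\|\le C(d_y+d_v),$$

$$\langle V_y,y-y^*\rangle\ge\mu_gd_y^2,\qquad\langle V_v,v-v^*\rangle\ge\mu_gd_v^2-Cd_yd_v.$$

In particular $\|V\|^2\le CZ$. Expand the squares, using that $\nabla\Phi,y^*,v^*$ are Lipschitz and that the projection ball contains every $v^*(x)$. Up to additive terms $C\eta^2\|\hat V\|^2$, the changes in $\Phi$, $d_y^2$ and $d_v^2$ are at most

$$-\eta\alpha G^2+C\eta\alpha G(d_y+d_v+e),$$

$$-2\eta\mu_gd_y^2+2\eta d_ye+C\eta\alpha d_y\|\hat V_x\|,$$

$$-2\eta\mu_gd_v^2+C\eta d_yd_v+2\eta d_ve+C\eta\alpha d_v\|\hat V_x\|.$$

Here $\|\hat V_x\|\le G+C(d_y+d_v)+e$. First choose $A$ large enough to absorb the term $d_yd_v$. Young's inequality bounds the terms of order $\alpha G(d_y+d_v)$ by $\alpha G^2/4+C\alpha(d_y^2+d_v^2)$, where $C$ now depends on $A$. Then choose $\alpha$ small, and apply Young's inequality to the terms containing $e$.

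The change in $W$ is at most $-c\eta Z+C\eta e^2+C\eta^2(Z+e^2)$. For $\eta\le c$ this proves the lemma. ∎

### A.8 PROOF OF THEOREM 2

If $Q^2\epsilon>1/100$, the claim follows from $\|\nabla\Phi\|\le C$. Assume otherwise.

The discarded clients form a fraction at most $Q\sqrt\epsilon\le1/10$. Assumptions 1 and 4 give $\|\mathcal G_i-\mathcal G_j\|\le C$, so discarding them changes the mean by at most $CQ\sqrt\epsilon$. A block of a retained group lasts at most $5B\le5\sqrt\epsilon\,T\le T/2$ rounds. Every estimate is therefore available when the updates start.

**Sampling noise.** A retained client has $e_i^{\rm out}(\phi)\le\epsilon$ or $e_i^{\rm in}(\phi)\le\epsilon$.

In the first case $\rho_i\le\tau_i\le B$. The slot at $(x,y)$ contains at least $B/(2\tau_i)$ messages of each kind. The variance of the estimate is at most

$$C\sigma^2\tau_i/B\le Cm\epsilon/\phi.$$

In the second case $p\rho_i\le B$. Every slot contains at least $B/(2p\rho_i)$ inner messages. Since $\delta\le1$, the variance is at most

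$$\frac{Cp^2\sigma^2\rho_i}{\delta^2E_iB}=\frac{Cp^2\sigma^2\rho_i\phi^3}{E_i\epsilon^2T}\le\frac{Cm\epsilon}\phi.$$

The sampling errors of two different clients are orthogonal. To see this, take the client whose block starts later, breaking ties arbitrarily. Its query points are fixed at the start of that block. Its error has mean zero given the earlier history, the two bases and the other client's block samples. The averaged sampling error therefore has second moment at most $Cm^{-2}\sum_h|\mathcal S_h|\,m\epsilon/\phi_h\le CQ\epsilon$.

**Finite differences.** The difference in $y$ has error at most $C\delta$. For the differences in $x$, let $\psi=\langle v,\nabla_yg_i(\cdot,y)\rangle$ and

$$h(a)=\frac{\psi(x+\delta a)-\psi(x-\delta a)}{2\delta}-\langle\nabla\psi(x),a\rangle.$$

This function is odd, and $\|\nabla h\|\le C\delta$ on the unit ball. Lemma 4 gives $\mathbb E\sum_kh(b_k)^2\le C\delta^2$ for $p\ge2$. For $p=1$ the same bound is immediate. By Minkowski's inequality, the averaged difference error has $L^2$ norm at most $C\sum_h\phi_h\delta_h\le CQ\sqrt\epsilon$.

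**Staleness.** Let $\varepsilon_n=\|\hat V^n-V(w^n)\|$ in update round $n$. An estimate for group $h$ refers to an iterate at most $10B_h$ rounds old, and $\mathcal G_i$ is $C$-Lipschitz. Hence

$$\varepsilon_n\le\varepsilon_n'+C\sum_h\phi_h\sum_{1\le l\le10B_h}\|w^{n-l+1}-w^{n-l}\|,\qquad\mathbb E(\varepsilon_n')^2\le CQ^2\epsilon,$$

where $\varepsilon'_n$ collects the three errors above and $h$ ranges over retained groups. We have $\sum_h\phi_hB_h\le Q\epsilon T$ and $\|w^{n+1}-w^n\|\le\eta\|\hat V^n\|$. Young's convolution inequality gives

$$\sum_n\varepsilon_n^2\le2\sum_n(\varepsilon_n')^2+C\eta_0^2\sum_n(Z_n+\varepsilon_n^2).\tag{7}$$

Each $B_h\ge1$, so $Q\epsilon T\ge9/10$ and $\eta\le2\eta_0$. Summing Lemma 2 and using Assumption 5 gives $\sum_nZ_n\le C/\eta+C\sum_n\varepsilon_n^2$. For small $\eta_0$, combining this with (7) yields

$$\sum_n\mathbb EZ_n\le CQ\epsilon T+CQ^2\epsilon T.$$

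There are at least $T/2$ update rounds, which proves the theorem. ∎

### A.9 PROOF OF THE COROLLARIES

Corollary 1 is Theorem 1 with $\mathcal S=[m]$ and Theorem 2 with one group.

For Corollary 2, the lower bound follows from $e_{i,Q}\ge e_i/Q$. For the upper bound, every nonempty $\mathcal S$ contains a client with $e_i(|\mathcal S|/m)\le\mathcal E$. Removing such clients one at a time, we can renumber them so that $e_i(i/m)\le\mathcal E$ for all $i$. Take $\mathcal S_h=\{i\le m:2^{h-1}\le i<2^h\}$. Then $|\mathcal S_h|\le i$ for $i\in\mathcal S_h$. Each $e_i$ is nondecreasing, so Theorem 2 gives the claim.

For Corollary 3, the condition on $T$ gives, for all $\phi\ge1/m$,

$$\phi\frac{p\rho_i}T\le\phi^{4/3}\Big(\frac{p^2\sigma^2\rho_i}{mE_iT}\Big)^{1/3}\le\phi^2.$$

So both $e_i$ and $e_{i,Q}$ are within a factor 2 of the middle term. Let $a_1\ge\dots\ge a_m$ be the sorted ratios $\rho_i/E_i$, and let $M'=\max_s(s/m)^4a_s$. Theorem 1, Corollary 2 and the monotonicity of $\mathcal R_Q$ in $Q$ give

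$$c\le\frac{\mathcal R_Q}{\big(p^2\sigma^2M'/(mT)\big)^{1/3}}\le C\log^2(2m).$$

Finally, $(s/m)a_s^{1/4}\le M^{1/4}$ for every $s$, so $M'\le M$. Summing $a_s^{1/4}\le(m/s)(M')^{1/4}$ over $s$ gives $M\le(1+\log m)^4M'$. ∎
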